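# Data-driven Sinkhorn Distributionally Robust Control Beyond Linear Policies: A Near-Optimal Policy and Sharp Sample-Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven distributionally robust (DR) controllers are usually synthesized among linear policies, although the optimality theory for this class requires a Gaussian or elliptical nominal distribution. We determine the cost of this restriction for Sinkhorn ambiguity sets centered at $n$ sample trajectories of length $N$. The setting is linear-quadratic state feedback for a stabilizable time-invariant plant, with zero initial state, LQR terminal cost, a stagewise Gaussian reference measure, and a radius exceeding its feasibility threshold by a fixed multiple of $N$. For arbitrary bounded samples and all sufficiently long horizons, an explicit nonlinear policy is within $O(\log n)$ of the optimum over all causal policies. For samples of a stationary finite-variance process driven by i.i.d. noise, we identify the limiting optimal cost per stage at every exponential growth rate of $n$. For nondegenerate centered Gaussian samples, and plants for which disturbance preview has value, two sharp thresholds follow: linear policies are asymptotically optimal exactly when $n=o(N)$ or $n\ge e^{(R^\star-o(1))N}$. In between, they lose a constant per stage. The exponent $R^\star$ is the information rate between nominal and worst-case noise. It is finite for every positive regularization, whereas for Wasserstein balls the loss persists at every finite exponential rate.

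## I. Introduction

When disturbances are known only through recorded trajectories, DR control minimizes the worst expected cost over a neighborhood of their empirical distribution. Cescon, Martin, and Ferrari-Trecate [1] defined this neighborhood through the Sinkhorn discrepancy, which blends scarce data with a prior, and showed that the best *linear* policy solves a convex program. Their subsequent treatment of constraints [2] likewise restricts attention to affine policies.

The restriction is motivated by optimality results for Gaussian centers, available for Sinkhorn sets [3] and for a family of other divergences [4]. Nylöf et al. [5] recently proved optimality of affine policies for a single Wasserstein ball of temporally correlated disturbances with an elliptical center. For a different ambiguity model, affine policies can be strictly suboptimal [6]. None of these results covers an empirical center. There, the worst-case law is a mixture of $n$ components, and a nonlinear controller may try to recognize the active component while the adversary tries to conceal it. The value of this game, the form of a good policy, and the loss of linear feedback have, to our knowledge, remained unknown.

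We answer these questions for long horizons and time-invariant plants, under the assumptions of Section II. Our first contribution is an explicit policy: a risk-sensitive controller whose feedforward term is a softmax average over the samples. For bounded data, it comes within $O(\log n)$ of a clairvoyant controller that is told which sample the adversary perturbs, and hence of the global optimum. Our second contribution is the exact limit of the optimal cost per stage for stationary data driven by i.i.d. noise. The sample size acts as a budget of $\log n$ nats that the adversary spends before the sample is recognized. Our third and main contribution concerns nondegenerate Gaussian data and plants that benefit from preview. We show that linear policies are asymptotically optimal for very few samples, cease to be so once $n$ is comparable to $N$, and become optimal again at a sharp exponential threshold. Entropic regularization is what makes this last threshold finite.

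We use several established tools: Sinkhorn duality [7], the Riccati theory of risk-sensitive and $\mathcal H_\infty$ control [8], [9], exponential weights and the Widrow–Hoff rule [10], soft covering [11], and IMS localization [12]. Related ideas appear in minimax adaptive control over finitely many models [13], information-constrained transport [14], bounds on the value of side information [15], and estimation thresholds for random codes [16]. That unrestricted multistage policies can overfit sample paths is also known; see, e.g., [17].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathcal I$ for mutual information. Constants $C,c>0$ and $\vartheta\in(0,1)$ may change between lines and never depend on $n$ or on a horizon. "With high probability" means with probability tending to one as $N\to\infty$.

## II. Problem Formulation and Preliminaries

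Consider
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad x_0=0,\qquad t=0,\dots,N-1,$$
where $w_t\in\mathbb R^p$, $(A,B)$ is stabilizable, and $E$ has full column rank. The cost is
$$J=\sum_{t<N}\big(x_t^\top Q_xx_t+u_t^\top Q_uu_t\big)+x_N^\top Px_N,$$
where $Q_x,Q_u\succ0$ and $P$ is the stabilizing solution of the LQR Riccati equation. A *causal policy* $\pi$ selects $u_t$ as a Borel function of $x_0,\dots,x_t$, or equivalently of $w_{<t}$.

### A. Input–disturbance form of the cost

Set $\Theta=Q_u+B^\top PB$, $A_c=A-B\Theta^{-1}B^\top PA$, and $v_t=\Theta^{1/2}(u_t+\Theta^{-1}B^\top PAx_t)$. Completing squares gives
$$J=|v|^2-2v^\top Kw+w^\top Hw=|v-Kw|^2+w^\top Sw,\tag{1}$$
with $S=H-K^\top K\succeq0$. The matrix $K$ is block upper triangular and, for $k\ge t$,
$$K_{tk}=-\Theta^{-1/2}B^\top(A_c^\top)^{k-t}PE,\qquad H_{kt}=H_{tk}^\top=E^\top PA_c^{k-t}E.$$
These blocks have norm at most $C\vartheta^{k-t}$.

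A linear policy is $v=\Phi w$ with $\Phi$ strictly block lower triangular. Its cost is $w^\top Q_\Phi w$, where $Q_\Phi=S+(\Phi-K)^\top(\Phi-K)$. Let $g_N=\min_\Phi\|Q_\Phi\|$ be the optimal squared gain over $N$ stages.

If the law of the disturbance $W$ is known and side information $Z$ is available from the start, the optimal causal cost is
$$\mathcal B_N(W|Z)=\mathbb E\,W^\top HW-\sum_{t=0}^{N-1}\mathbb E\big|\mathbb E[(KW)_t\mid Z,W_{<t}]\big|^2.\tag{2}$$
Let $\mathcal B^\circ_N$ be the same expression with the sum extended to all $t<0$, using the same formula for $K_{tk}$. It is the optimal cost when the controller may also act before stage $0$. Both functionals are concave in the joint law of $(W,Z)$ and decrease with additional side information. They agree when $\mathbb E[W|Z]=0$, and
$$0\le\mathcal B_N^\circ\le\mathcal B_N\le\mathcal B^\circ_N+C\sum_t\vartheta^t\,\mathbb E|W_t|^2.\tag{3}$$

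### B. Description of the ambiguity set

Let $\hat{\mathbb P}_n$ be the empirical law of $\hat w^1,\dots,\hat w^n\in\mathbb R^{pN}$. Fix $\epsilon>0$ and $\nu=\mathcal N(m_\nu,\Sigma_\nu)^{\otimes N}$ with $\Sigma_\nu\succ0$. The Sinkhorn set consists of the second marginals of couplings $\gamma$ that have first marginal $\hat{\mathbb P}_n$ and satisfy
$$\mathbb E_\gamma|\hat w-w|^2+\epsilon\,\mathrm{KL}(\gamma\,\|\,\hat{\mathbb P}_n\times\nu)\le\rho.$$

Put $T_\nu=(I+\frac\epsilon2\Sigma_\nu^{-1})^{1/2}$ and define the normalized samples $d^i_t=T_\nu^{-1}(\hat w^i_t+\frac\epsilon2\Sigma_\nu^{-1}m_\nu)$. We rename $T_\nu w_t$ as $w_t$ and $ET_\nu^{-1}$ as $E$. For side information $Z$ that determines a nominal trajectory $D$, define
$$\mathcal C(W|Z)=\epsilon\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W|Z)\,\big\|\,\mathcal N(D,\tfrac\epsilon2I)\big).$$
Let $\iota$ be a uniform random index and $D=d^\iota$. Completing the square turns the Sinkhorn constraint into $\mathcal C(W|\iota)\le\rho-\rho_{\min}$, where $\rho_{\min}$ is the feasibility threshold of [1]. Throughout, we take
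$$\rho=\rho_{\min}+rN,\qquad r>0\text{ fixed}.$$

If $W$ has dimension $s$ and $a>1$, comparing Gaussian densities gives
$$\mathcal C(W|Z)=\mathcal C_a(W|Z)+(1-\tfrac1a)\,\mathbb E|W-D|^2-\tfrac{\epsilon s}{2}\log a,\tag{4}$$
where $\mathcal C_a\ge0$ is defined like $\mathcal C$ with covariance $\frac{a\epsilon}2I$.

Let $V_N(\pi)$ be the worst-case expected cost of $\pi$. Its infima over all causal policies and over linear policies are $V_N^\star$ and $V_N^{\rm lin}$. Writing $\tau=\lambda\epsilon$, strong duality [7] states that
$$V_N(\pi)=\inf_{\lambda>0}\Big\{\lambda rN+\frac1n\sum_i\Psi_\lambda(\pi,d^i)\Big\},\qquad\Psi_\lambda(\pi,d)=\tau\log\mathbb E_{w\sim\mathcal N(d,\frac\epsilon2I)}e^{J/\tau}.\tag{5}$$
For a linear policy, $\Psi_\lambda$ is finite exactly when $Q_\Phi\prec\lambda I$. It then equals $e(\Phi,\lambda)+d^\top f_\lambda(Q_\Phi)d$, where
$$e(\Phi,\lambda)=-\tfrac\tau2\log\det(I-Q_\Phi/\lambda),\qquad f_\lambda(Q)=\lambda Q(\lambda I-Q)^{-1}.$$
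With $\hat\Sigma=\frac1n\sum_id^id^{i\top}$, we recover the problem of [1] as $V_N^{\rm lin}=\mathcal U_N(\hat\Sigma)$, where
$$\mathcal U_N(\Sigma)=\min_{\Phi,\lambda}\big\{\lambda rN+e(\Phi,\lambda)+\operatorname{tr}(f_\lambda(Q_\Phi)\Sigma)\big\}.\tag{6}$$

## III. Sinkhorn DR Control over All Causal Policies

We begin with a change of coordinates that separates the data from the plant. Starting from $X_N=P$, consider the game Riccati recursion
$$\Gamma_t=\lambda I-E^\top X_{t+1}E,\qquad Y_t=X_{t+1}+X_{t+1}E\Gamma_t^{-1}E^\top X_{t+1},$$
$$\Delta_t=Q_u+B^\top Y_tB,\qquad X_t=Q_x+A^\top(Y_t-Y_tB\Delta_t^{-1}B^\top Y_t)A,$$
and set
$$\tilde u_t=\Delta_t^{1/2}(u_t+\Delta_t^{-1}B^\top Y_tAx_t),\qquad\tilde w_t=\Gamma_t^{1/2}\big(w_t-\Gamma_t^{-1}E^\top X_{t+1}(Ax_t+Bu_t)\big).$$
Define $e_N(\lambda)=-\frac\tau2\sum_t\log\det(\Gamma_t/\lambda)$ and
$$\mathcal V_N(\Sigma)=\min_{\lambda>g_N}\big\{\lambda rN+e_N(\lambda)+\operatorname{tr}(f_\lambda(S)\Sigma)\big\}.\tag{7}$$
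The following proposition is proved in Appendix A.

**Proposition 1.**

1) The gains $g_L$ are positive and nondecreasing, and their limit satisfies $g_\infty\le g_L+C/L^2$. Moreover, $g_L$ is the maximum of $\mathcal B_L(G)$ over centered Gaussian $G$ with $\mathbb E|G|^2=1$.

2) For $\lambda>g_N$, all $\Gamma_t$ are positive definite. There are block upper triangular matrices $\mathcal Y,\Xi$ such that, for all $d$,
$$J-\lambda|w-d|^2=d^\top f_\lambda(S)d+|\tilde u-\mathcal Yd|^2-|\tilde w-\Xi d|^2,\tag{8}$$
$$|\Xi d|^2-|\mathcal Yd|^2\ge\lambda|d|^2,\tag{9}$$
$$\Psi_\lambda(\pi,d)=e_N(\lambda)+d^\top f_\lambda(S)d+\tau\log\mathbb E_{\tilde w\sim\mathcal N(\Xi d,\frac\tau2I)}e^{|\tilde u-\mathcal Yd|^2/\tau}.\tag{10}$$
In particular, $e_N(\lambda)=\min_\Phi e(\Phi,\lambda)$, attained by the linear policy $\Phi_\lambda$ given by $\tilde u=0$.

3) Let $\operatorname{tr}\Sigma\le\sigma N$. There are $N_0,C,\vartheta$, depending only on the plant, $\epsilon$, $r$, and $\sigma$, such that for $N\ge N_0$ every minimizer in (7) satisfies $g_\infty+1/C\le\lambda\le C$ and $\|\mathcal Y_{tk}\|+\|\Xi_{tk}\|\le C\vartheta^{k-t}$.

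By (10), a controller that is told $\iota$ should play $\tilde u=\mathcal Yd^\iota$. We therefore call $V_N^{\rm cl}=\mathcal V_N(\hat\Sigma)$ the *clairvoyant value*.

Our policy replaces the unknown sample by a weighted average. Let $\lambda$ minimize (7) for $\hat\Sigma$, and put $y^j=\mathcal Yd^j$, $\xi^j=\Xi d^j$, and $\kappa=\lambda/(2\|\Xi\|^2)$. Given weights $q_t$, apply
$$\tilde u_t=\sum_jq_t(j)\,y^j_t.\tag{11}$$
After observing $w_t$, compute
$$\bar\xi_t=\sum_jq_t(j)\xi^j_t,\qquad z_t=\tilde w_t-\bar\xi_t,\qquad\delta^j_t=\xi^j_t-\bar\xi_t,\qquad\varphi_t(j)=2z_t^\top\delta^j_t-\kappa|\delta^j_t|^2.$$
The *softmax policy* $\pi^{\rm sm}$ starts from uniform weights and uses
$$q_{t+1}(j)\propto q_t(j)\,e^{\beta\varphi_t(j)}.\tag{12}$$
Once $y^j,\xi^j$ are stored, it takes $O(n)$ operations per stage.

**Theorem 1.** Let the samples be arbitrary with $\operatorname{tr}\hat\Sigma\le\sigma N$, and let $N\ge N_0$. Put $b_\infty=\max_{i,t}|d^i_t|^2$ and $b_2=\max_t\sum_i|d^i_t|^2$. There are $C,c$, depending only on the plant, $\epsilon$, $r$, and $\sigma$, such that:

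1) For $\beta=c/(1+b_\infty)$,
$$V_N^{\rm cl}\le V_N^\star\le V_N(\pi^{\rm sm})\le V_N^{\rm cl}+C(1+b_\infty)\log n.$$

2) If $b_2\le N$, then $V_N^{\rm lin}\le V_N^{\rm cl}+C\sqrt{b_2N}$.

3) $V_N^{\rm lin}\ge V_N^{\rm cl}+\lambda_{\min}(\hat\Sigma)\|K\|_F^2$.

The proof is in Appendix B. For bounded data and $\log n=o(N)$, point 1 solves the unrestricted problem up to a vanishing error per stage. To treat larger sample sizes we need a statistical model.

**Assumption 1.** The normalized samples are independent copies of $(d_0,\dots,d_{N-1})$, where $d_t=\psi((\eta_{t+k})_{k\in\mathbb Z})$ for an i.i.d. sequence $\eta$ and a measurable $\psi$, and $\mathbb E|d_0|^2<\infty$.

A *strategy* of length $L$ is a random triple $(\theta,D,W)$ in $\{0,1\}\times\mathbb R^{pL}\times\mathbb R^{pL}$. Here $D$ has the law of $(d_0,\dots,d_{L-1})$ and is independent of $\theta$. The event $\theta=1$ represents a stretch of time during which the sample has been recognized. For $R\in[0,\infty]$, let
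$$F_L(r,R)=\frac1L\sup\Big\{\mathcal B^\circ_L(W|\theta,\theta D):\ \mathcal C(W|\theta,D)\le rL,\ \ \Pr(\theta=0)\,\mathcal I(D;W|\theta=0)\le RL\Big\}.$$

**Theorem 2.** Under Assumption 1, the limit $F(r,R)=\lim_LF_L(r,R)$ exists, and it is concave and nondecreasing. If $N^{-1}\log n\to R\in[0,\infty]$, then
$$V_N^\star/N\to F(r,R)\quad\text{in probability}.$$

The proof is in Appendix C. At $R=0$ one may take $\theta\equiv1$, which is the clairvoyant problem. At $R=\infty$ one may take $\theta\equiv0$, which is the DR problem centered at the data-generating law.

**Assumption 2.** The normalized samples are independent trajectories of a centered stationary Gaussian process whose covariance matrices satisfy $\sigma_-I\preceq\Lambda_N\preceq\sigma_+I$ for all $N$, with $\sigma_->0$. Moreover, $B^\top(A_c^\top)^kPE\ne0$ for some $k\ge0$.

Such a process is a two-sided moving average of i.i.d. Gaussians, so Assumption 1 holds. The last condition says that preview has value, and it gives $\|K\|_F^2\ge cN$ for large $N$.

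Let $(\Phi,\lambda)$ minimize (6) for $\Sigma=\Lambda_N$, and put $M=\lambda(\lambda I-Q_\Phi)^{-1}$. Lemma 1 below shows that the worst-case channel around the Gaussian center is $W|D\sim\mathcal N(MD,\frac\epsilon2M)$. Its mutual information is
$$\mathcal I_N=\tfrac12\log\det\big(I+\tfrac2\epsilon M\Lambda_N\big).$$
We can now state the main result.

**Theorem 3.** Under Assumption 2, the limit $R^\star=\lim_N\mathcal I_N/N$ exists and satisfies
$$\frac p2\log\Big(1+\frac{2\sigma_-}\epsilon\Big)\le R^\star\le\frac p2\log\Big(1+\frac{2\sigma_+}\epsilon\Big(1+\sqrt{\frac r{p\sigma_-}}\Big)\Big).\tag{13}$$
Suppose that $n/N$ has a limit in $[0,\infty]$ and that $N^{-1}\log n\to R\in[0,\infty]$.

1) If $n/N\to0$ or $R\ge R^\star$, then $(V_N^{\rm lin}-V_N^\star)/N\to0$ in probability.

2) In every other case, there is $c>0$ such that $V_N^{\rm lin}-V_N^\star\ge cN$ with high probability.

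If $n/N\to\infty$, then $(V_N^{\rm lin}-V_N^\star)/N\to F(r,\infty)-F(r,R)$ in probability.

Every sequence of sample sizes has a subsequence along which both limits exist, so the theorem gives a complete characterization. The threshold in (13) grows like $\frac p2\log(1/\epsilon)$ as $\epsilon\to0$. Without regularization it disappears, as we prove in Appendix D.

**Corollary 1.** Under Assumption 2, replace the Sinkhorn set by the Wasserstein ball $\mathbb E|W-d^\iota|^2\le rN$. If $n/N\to\infty$ and $\log n=O(N)$, then with high probability the best linear policy exceeds the optimum over causal policies by at least $cN$.

### A. Auxiliary results and proof of the main theorem

For $S\preceq Q_\Phi\prec\lambda I$, the matrix $f_\lambda(Q_\Phi)-f_\lambda(S)$ is positive semidefinite. Since $f_\lambda'\ge1$ on $[0,\lambda)$, its trace is at least $\operatorname{tr}(Q_\Phi-S)=\|\Phi\|_F^2+\|K\|_F^2$. Hence
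$$\operatorname{tr}(f_\lambda(Q_\Phi)\Sigma)\ge\operatorname{tr}(f_\lambda(S)\Sigma)+\lambda_{\min}(\Sigma)\|K\|_F^2.\tag{14}$$

**Lemma 1.** Under Assumption 2, take $(\Phi,\lambda)$ and $M$ as above for horizon $L$. The channel $\mathcal N(MD,\frac\epsilon2M)$ satisfies $\mathcal C(W|D)=rL$ and $\mathcal B_L^\circ(W)=\mathcal U_L(\Lambda_L)$. Every strategy with $\mathcal C(W|\theta,D)\le rL$ satisfies
$$\mathcal B^\circ_L(W|\theta,\theta D)\le\mathcal U_L(\Lambda_L)-\alpha\tau\mathsf K-(1-\alpha)\sigma_-\|K\|_F^2,\tag{15}$$
where $\alpha=\Pr(\theta=0)$ and $\mathsf K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W|D,\theta=0)\,\|\,\mathcal N(MD,\frac\epsilon2M)\big)$.

*Proof.* The objective in (6) diverges at the boundary of its domain and as $\lambda\to\infty$, so an interior minimizer exists. Stationarity in $\lambda$ reads
$$rL=\tfrac\epsilon2\operatorname{tr}(M-I-\log M)+\operatorname{tr}((M-I)^2\Lambda_L),\tag{16}$$
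and the right side is $\mathcal C(W|D)$. Stationarity in $\Phi$ says that $\Phi$ minimizes the convex function $\Phi'\mapsto\operatorname{tr}(Q_{\Phi'}(M\Lambda_LM+\frac\epsilon2M))$. Thus $\Phi$ is the optimal linear policy for the centered Gaussian $W$, and hence the optimal causal one.

The law $\mathcal N(MD,\frac\epsilon2M)$ is the tilt of $\mathcal N(D,\frac\epsilon2I)$ by $e^{J/\tau}$. Consequently, under $\Phi$ and any channel,
$$\mathbb EJ-\lambda\mathcal C=e(\Phi,\lambda)+\operatorname{tr}(f_\lambda(Q_\Phi)\Lambda_L)-\tau\mathsf K.$$
For $\mathsf K=0$ this proves the first claim. For (15), use this identity on $\{\theta=0\}$. On $\{\theta=1\}$, use the policy $\tilde u=\mathcal YD$. The Gibbs variational inequality and (10) give
$$\mathbb EJ-\lambda\mathcal C\le e_L(\lambda)+\operatorname{tr}(f_\lambda(S)\Lambda_L).\tag{17}$$
Apply (14) and $e_L(\lambda)\le e(\Phi,\lambda)$, and average over $\theta$. ∎

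*Proof of Theorem 3.* **The threshold.** We have $M\succeq I$, and (16) gives $\|M-I\|_F^2\le rL/\sigma_-$. By concavity of the logarithm, $\mathcal I_L/L$ lies between the bounds in (13).

Lemma 1 gives $F_L(r,R)\le\mathcal U_L(\Lambda_L)/L$, with equality if $RL\ge\mathcal I_L$. Therefore
$$F(r,\infty)=\lim_L\mathcal U_L(\Lambda_L)/L,$$
and $F(r,R)=F(r,\infty)$ for $R>\liminf\mathcal I_L/L$. By concavity, $F(r,\cdot)$ is continuous on $(0,\infty)$, so the equality also holds at the lower limit itself.

Conversely, suppose that $F(r,R)=F(r,\infty)$. By (15), near-optimal strategies have $\alpha\to1$ and $\mathsf K=o(L)$. Let $\ell(D,W)$ be the information density of the Gaussian channel in Lemma 1. In canonical coordinates, under that channel,
$$\ell-\mathcal I_L=\tfrac12\sum_{j=1}^{pL}\varrho_j(G_j^2-G_j'^2),$$
with $|\varrho_j|\le1$ and independent standard normal variables $G_j,G_j'$. Hence $\log\mathbb Ee^{s(\mathcal I_L-\ell)}\le s^2pL$ for $0<s\le\frac12$.

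Also, $\mathbb Ee^{\ell(D,w)}=1$ for every fixed $w$. Two applications of the Donsker–Varadhan inequality now give, for the near-optimal strategies,
$$\mathcal I(D;W|\theta=0)\ge\mathbb E[\ell\mid\theta=0]\ge\mathcal I_L-\mathsf K/s-spL.$$
Letting $L\to\infty$ and then $s\to0$ yields $R\ge\limsup\mathcal I_L/L$. Thus $R^\star$ exists, and $F(r,R)=F(r,\infty)$ if and only if $R\ge R^\star$.

**The case $n/N\to\infty$.** Gaussian covariance concentration [18] gives $\|\Lambda_N^{-1/2}\hat\Sigma\Lambda_N^{-1/2}-I\|\to0$ in probability. The function $\mathcal U_N$ is monotone and satisfies $\mathcal U_N(a\Sigma)\le a\,\mathcal U_N(\Sigma)$ for $a\ge1$. Hence $V_N^{\rm lin}/N\to F(r,\infty)$, and Theorem 2 gives all claims in this case.

**The case $n/N\to0$.** With high probability, $\operatorname{tr}\hat\Sigma\le CN$ and $b_2\le C(n+\log N)=o(N)$. Points 1 and 2 of Theorem 1 apply.

**The case $n/N\to c_0\in(0,\infty)$.** Here $R=0$. In a strategy with zero information, disclosing $D$ on $\{\theta=0\}$ does not help the controller. Thus (17) gives $NF_N(r,0)\le\mathcal V_N(\Lambda_N)$, and Theorem 2 yields $V_N^\star\le\mathcal V_N(\Lambda_N)+o_P(N)$.

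Let $\lambda$ now minimize (7) for $\Lambda_N$, and put
$$M_S=\lambda(\lambda I-S)^{-1},\qquad M_c=\lambda(\lambda I-Q_{\Phi_\lambda})^{-1}.$$
Both $\lambda$ and $\|M_S\|$ are bounded, by Proposition 1. Consider $W|\iota\sim\mathcal N(M_Sd^\iota,\frac\epsilon2M_c)$. By the stationarity condition (18) of Appendix A and Chebyshev's inequality, $\mathcal C(W|\iota)=rN+o_P(N)$.

Stationarity of $e(\cdot,\lambda)$ shows that $\Phi_\lambda$ minimizes $\operatorname{tr}(Q_\Phi M_c)$. Direct substitution therefore gives, for every linear policy,
$$\mathbb EJ-\lambda\mathcal C\ge e_N(\lambda)+\operatorname{tr}(f_\lambda(S)\hat\Sigma)+\frac1n\sum_i|(\Phi-K)M_Sd^i|^2.$$

We bound the last term row by row. The vectors $M_Sd^i$ are i.i.d. Gaussian with covariance at least $\sigma_-I$. Block row $t$ of $\Phi$ regresses $(KM_Sd^i)_t$ on $pt$ past coordinates. For $t\le\min\{n/(2p),N/2\}$, each scalar least-squares residual is a conditional variance times a $\chi^2_{n-pt}$ variable. These conditional variances sum to at least $\sigma_-\sum_k\|K_{tk}\|_F^2\ge c$.

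A union bound on the $\chi^2$ lower tails shows that, with high probability, the last term is at least $cN$ for all $\Phi$. Finally, $V_N^{\rm lin}$ is concave and nonnegative in $r$, and it is $O_P(N)$. The $o_P(N)$ error in the budget thus changes it by $o_P(N)$, and $V_N^{\rm lin}\ge\mathcal V_N(\Lambda_N)+cN-o_P(N)$. ∎

## IV. An Analytical Example

Take $x_{t+1}=u_t+w_t$, $Q_x=1$, and $Q_u=\varrho$, with white normalized samples of variance $\sigma^2$. Then $H=I$ and $S=sI$, where $s=\varrho/(1+\varrho)$. Let $\mu>1$ solve
$$r=\tfrac\epsilon2(\mu-1-\log\mu)+\sigma^2(\mu-1)^2.$$
The policy $\Phi=0$ and the channel with $M=\mu I$ form a saddle point for the Gaussian center. Hence
$$R^\star=\tfrac12\log(1+2\mu\sigma^2/\epsilon),\qquad F(r,\infty)=\mu^2\sigma^2+\epsilon\mu/2.$$

If $n$ grows polynomially but faster than $N$, then $V_N^{\rm lin}/N\to F(r,\infty)$, while Theorem 1 gives
$$\frac{V_N^\star}N\to\min_{\lambda>1}\Big\{\lambda r-\frac{\lambda\epsilon}2\log\Big(1-\frac1\lambda\Big)+\frac{\lambda s\sigma^2}{\lambda-s}\Big\}.$$
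As $r\downarrow0$, these two limits tend to $\sigma^2+\epsilon/2$ and $s\sigma^2+\epsilon/2$. Their ratio is arbitrarily large when $\varrho$ and $\epsilon$ are small.

The example also shows where the gain comes from. No causal controller achieves less than $\sigma^2$ per stage on a fresh trajectory with the law of the normalized samples. A robust value below $\sigma^2$ is obtained by recognizing training trajectories, and cannot certify performance on new ones. In this regime, the linear restriction protects against memorization.

## V. Conclusion

For time-invariant plants over long horizons, we have given a near-optimal causal policy for data-driven Sinkhorn DR control with bounded samples, and the limiting optimal value for stationary data driven by i.i.d. noise. Under Assumption 2, linear feedback is asymptotically optimal precisely for sublinear sample sizes and beyond an explicit exponential threshold. These results concern the robust objective. The out-of-sample cost of the softmax policy, time-varying plants, uncertain initial states, and constraints remain to be studied.

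## Appendix

### A. Proof of Proposition 1

**Point 1.** Sion's minimax theorem gives $g_L=\max_\Omega\inf_\Phi\operatorname{tr}(Q_\Phi\Omega)$, over $\Omega\succeq0$ of unit trace. Gaussian conditional means are linear, which proves the last claim.

If $w$ is supported on $L$ consecutive stages, then $\Phi w$ vanishes before these stages and $Kw$ vanishes after them. By (1), every diagonal block of $Q_\Phi$ spanning $L$ stages has norm at least $g_L$. Thus $g_L$ is nondecreasing, and $0<g_1\le g_L\le\|H\|\le C$. Setting $v=0$ outside these stages also shows that a random disturbance with such support has $\mathcal B_N(W)\le g_L\mathbb E|W|^2$.

Let $G$ attain $g_N$. For $L\ge2$, set $\chi(t)=\sqrt{2/L}\sin(\pi t/L)$ on $[0,L]$ and zero elsewhere. Then
$$\sum_{j\in\mathbb Z}\chi(t-j)^2=1,\qquad0\le1-\sum_j\chi(t-j)\chi(t'-j)\le C(t-t')^2/L^2.$$
Put $W^j_t=\chi(t-j)G_t$. Conditioning on $G_{<t}$ instead of $W^j_{<t}$ in (2) gives a lower bound on $\mathcal B_N(W^j)$. Expand the squares and sum over $j$. Each term of $\mathcal B_N(G)$ involving $G_t$ and $G_{t'}$ is multiplied by $\sum_j\chi(t-j)\chi(t'-j)$. The exponential decay of $H$ and $K$ then yields
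$$g_L\ge\sum_j\mathcal B_N(W^j)\ge g_N-C/L^2.$$

**Point 2.** Suppose the recursion is valid after stage $t$. Start at $x_t=0$ and use a linear policy of squared gain at most $g_N$, so that $u_t=0$. Choose $w_t$ freely and all later disturbances so that $\tilde w_k=0$. Completing squares in the remaining cost gives
$$-w_t^\top\Gamma_tw_t+\sum_{k>t}|\tilde u_k|^2\le-(\lambda-g_N)|w_t|^2.$$
Hence $\Gamma_t\succeq(\lambda-g_N)I$, and then $X_t\succeq0$ and $\Delta_t\succeq Q_u$. By induction,
$$J-\lambda|w|^2=|\tilde u|^2-|\tilde w|^2.$$

The change of variables is triangular and invertible. Write $w=\mathsf G_u\tilde u+\mathsf G_w\tilde w$, and set $\mathcal Y=-\lambda\mathsf G_u^\top$ and $\Xi=\lambda\mathsf G_w^\top$. This gives (8) with constant term $|\Xi d|^2-|\mathcal Yd|^2-\lambda|d|^2$. The constant is the value at the unique stationary point. By (1), it equals
$$\max_w\{w^\top Sw-\lambda|w-d|^2\}=d^\top f_\lambda(S)d\ge0,$$
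which proves (8) and (9). For any causal policy, $\tilde w_t$ is $\Gamma_t^{1/2}w_t$ plus a function of the past. Changing variables one stage at a time proves (10).

We also have $e_N(\lambda)\ge-\frac\tau2\log(1-g_N/\lambda)$, which diverges as $\lambda\downarrow g_N$. The minimum in (7) is therefore attained. Since $\Psi_\lambda$ is nonincreasing in $\lambda$, it is infinite for every policy when $\lambda\le g_N$.

**Point 3.** Evaluating (7) at $2\|H\|$, with $e_N\le e(0,\cdot)$, shows that a minimizer satisfies $\lambda\le C$. This $\lambda$ also minimizes the objective with $e_N(\cdot)$ replaced by $e(\Phi_\lambda,\cdot)$. With $M_c=\lambda(\lambda I-Q_{\Phi_\lambda})^{-1}$ and $M_S=\lambda(\lambda I-S)^{-1}$, stationarity reads
$$rN=\tfrac\epsilon2\operatorname{tr}(M_c-I-\log M_c)+\operatorname{tr}((M_S-I)^2\Sigma).\tag{18}$$
Thus $\operatorname{tr}M_c\le CN$.

A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. By the proof of point 1, for every $L\le N$,
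$$CN\ge\operatorname{tr}M_c\ge\lfloor N/L\rfloor\frac{\lambda}{\lambda-g_L}.$$
Hence $\lambda\ge g_L+c/L\ge g_\infty+c/L-C/L^2$. Choosing $L=N_0$ large gives $\lambda\ge g_\infty+1/C$.

For the decay estimate, start from $x_t=x$ and follow $\tilde u=\tilde w=0$. This trajectory is stationary for the remaining cost minus $\lambda|w|^2$. In the coordinates (1) for the remaining horizon, it satisfies
$$v=Kw,\qquad(\lambda I-S)w=(E^\top PA_c^{k-t+1}x)_{k\ge t}.$$
Since $S\preceq g_\infty I$, we get $|v|+|w|\le C|x|$. It follows that $\|X_t\|\le C$ and $\sum_{k\ge t}|x_k|^2\le C|x_t|^2$.

This holds from every $t$, so the tail sums contract by a fixed factor at each stage. The closed loop is therefore uniformly exponentially stable. All its gains are bounded, and the blocks of $\mathsf G_u$ and $\mathsf G_w$ decay as claimed. ∎

### B. Proof of Theorem 1

The bound $V_N^{\rm cl}\le V_N^\star$ follows from (5) and (10). Point 3 follows from (6) and (14).

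For the upper bounds, consider (11) with arbitrary real weights determined by the past. Put
$$\bar d_t=\sum_jq_t(j)d^j_t,\qquad\omega_t=\max_k\Big|\sum_j(q_{t+1}(j)-q_t(j))d^j_k\Big|,\qquad\Omega=\sum_t\omega_t^2.$$
By telescoping the weights and using Proposition 1,
$$|\tilde u_t-(\mathcal Y\bar d)_t|+|\bar\xi_t-(\Xi\bar d)_t|\le C\sum_{k\ge t}\vartheta^{k-t}\omega_k.$$
The right side has squared $\ell^2$ norm at most $C\Omega$. By (9), $|\mathcal Y(\bar d-d^i)|^2\le(1-2\kappa)|\Xi(\bar d-d^i)|^2$, and $\kappa\ge c$. Young's inequality gives
$$|\tilde u-y^i|^2\le(1-\kappa)|\delta^i|^2+C\Omega.$$
Since $\tilde w-\xi^i=z-\delta^i$ and the map $\tilde w\mapsto z$ is unit triangular, the last term of (10) for $d=d^i$ is at most
$$\tau\log\mathbb E_{z\sim\mathcal N(0,\frac\tau2I)}\exp\Big(\frac{\sum_t\varphi_t(i)+C\Omega}\tau\Big).\tag{19}$$
By (5), it suffices to bound (19) for each $i$.

**Point 1.** Let $s_t=\sum_jq_t(j)|\delta^j_t|^2$ and
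$$k_t=\mathrm{KL}(q_t\|q_{t+1})=\log\sum_jq_t(j)e^{\beta(\varphi_t(j)+\kappa s_t)}.$$
Telescoping (12) gives $\beta\sum_t\varphi_t(i)\le\log n+\sum_t(k_t-\beta\kappa s_t)$. Pinsker's inequality gives $\omega_t^2\le2b_\infty k_t$. For small $c$ in the definition of $\beta$,
$$\sum_t\varphi_t(i)+C\Omega\le\frac{\log n}\beta+\sum_t\Big(\frac{2k_t}\beta-\kappa s_t\Big).$$
Set $\gamma=2/(\beta\tau)\ge1$. It remains to show that, conditionally on the past,
$$\mathbb Ee^{\gamma k_t}\le e^{\kappa s_t/\tau}.\tag{20}$$

Drop the index $t$, and choose $a^2=C(1+b_\infty)\ge\max_j|\delta^j|^2$. Under $q$, the centered variable $\beta(\varphi+\kappa s)$ is bounded by $h=\beta a(2|z|+a)$ and has variance at most $h^2s/a^2$. Therefore
$$e^{k}\le1+(s/a^2)(e^h-1-h).$$
If $h\le1$, this gives $\gamma k\le(\beta s/\tau)(16|z|^2+4a^2)$.

If $h>1$, convexity of $x\mapsto x^\gamma$ gives $e^{\gamma k}\le1+(s/a^2)e^{\gamma h}$. For $\beta a^2\le1/100$, this case also forces $9\beta^2a^2|z|^2\ge1$ and $\gamma h\le|z|^2/(2\tau)$. Combining the two cases and integrating over $z$,
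$$\mathbb Ee^{\gamma k}\le\exp\Big(\frac{\beta s}\tau(4a^2+16p\tau)\Big)+9\beta^2s\,\mathbb E\big[|z|^2e^{|z|^2/(2\tau)}\big].$$
The last expectation is at most $C\tau$. Thus (20) holds once $\beta(a^2+\tau)$ is small enough. Iterating (20) bounds (19) by $\beta^{-1}\log n$.

**Point 2.** Use $q_0=0$ and $q_{t+1}(j)=q_t(j)+\beta z_t^\top\xi^j_t$, which makes (11) a linear policy. Since $\sum_j|\xi^j_t|^2\le Cb_2$,
$$|q_{t+1}-q_t|^2\le C\beta^2b_2|z_t|^2,\qquad\omega_t^2\le C\beta^2b_2^2|z_t|^2.$$
Telescoping the squared distance from $q_t$ to the $i$th unit vector gives
$$2\sum_tz_t^\top\delta^i_t\le1/\beta+C\beta b_2|z|^2.$$
For $\beta b_2\le c$, expression (19) is therefore at most $1/\beta+C\beta b_2N$. Take $\beta=c/\sqrt{b_2N}$; the case $b_2=0$ is immediate. ∎

### C. Proof of Theorem 2

We show that, for each fixed $L$, the value $V_N^\star/N$ is with high probability within $o_L(1)$ of $F_L(r,R)$. Here $o_L(1)$ denotes a deterministic quantity that vanishes as $L\to\infty$. This proves both the existence of the limit and the convergence.

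**Step 1: properties of $F_L$.** Under mixing of strategies, the objective is concave and both constraints are convex. Thus $F_L$ is concave and nondecreasing. The policy $v=0$ and (4) give $0\le F_L\le C(1+r)$, so $F_L$ is locally Lipschitz in $r>0$, uniformly in $L$.

Take $\theta=1$ and $W=D+G_0+\sqrt{rL}\,G$, where $G_0\sim\mathcal N(0,\frac\epsilon2I)$ and $G$ attains $g_L$, all independent. This strategy is feasible by convexity of KL. Disclosing $G_0$ shows that $F_L(r,R)\ge g_Lr$ for every $r\ge0$. Concavity then implies
$$F_L(r+s,R)\ge F_L(r,R)+g_Ls\qquad(r,s\ge0).\tag{21}$$

**Step 2: minimax.** We claim that $V_N^\star$ equals the supremum $\bar V$ of $\mathcal B_N(W)$ over the ambiguity set. Clearly $V_N^\star\ge\bar V$.

Let $\gamma_0=\frac1n\sum_i\mathcal N(d^i,\frac\epsilon2I)$, which is feasible and dominates every feasible law. Fix $\delta>0$. For each feasible $\gamma$, the causal policies in $L^2(\gamma_0)$ with $\mathbb E_\gamma J\le\bar V+\delta$ form a convex set, closed by Fatou's lemma. For $\gamma=\gamma_0$ this set is bounded, hence weakly compact.

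Any finitely many of these sets intersect. This follows from the minimax theorem over mixture weights and bounded policies, because mixtures of feasible laws are feasible. Hence all the sets intersect, which proves the claim.

**Step 3: independent blocks.** Partition time into blocks of length $L$. In each block, recompute $d_t$ after replacing the variables $\eta$ outside the block by fresh copies. The resulting data $d'$ have i.i.d. blocks with the original block law.

Martingale convergence shows that the mean squared error per stage is $o_L(1)$. By the ergodic theorem, with high probability,
$$\frac1n\sum_i|d^i-d'^i|^2\le o_L(1)N.$$
Replacing $d$ by $d'$ changes $\mathcal C(W|\iota)$ by $\mathbb E|W-d'^\iota|^2-\mathbb E|W-d^\iota|^2$. By (4), this is $o_L(1)N$ for feasible $W$. We may therefore use i.i.d. blocks, at any chosen offset, after changing $r$ to $r'=r+o_L(1)$.

**Step 4: upper bound.** For a given offset, let $d^j_1,\dots,d^j_k$ be the full blocks of sample $j$, so that $N/k\to L$. There are at most two partial blocks, denoted by the subscript $\partial$.

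Fix a countable family $\mathcal H$ of bounded continuous functions that determines weak convergence and suffices in the Donsker–Varadhan formula. Normalize them so that $\mathbb Ee^{h(D)}=1$. It is enough to argue along subsequences on which the following properties hold almost surely, for all $L$ offsets.

(a) For $h\in\mathcal H$ and for $h=|\cdot|^2$,
$$\frac1n\sum_j\max_{l\le k}\Big|\frac1k\sum_{b\le l}\big(h(d^j_b)-\mathbb Eh(D)\big)\Big|\to0.$$
Moreover, $\frac1n\sum_j|d^j_\partial|^2=o(N)$.

(b) For every finite $\mathcal H_0\subset\mathcal H$ and all large $N$, the following holds for all $l\le k$ and $h_1,\dots,h_l\in\mathcal H_0$: fewer than $N$ indices $j$ satisfy $\sum_{b\le l}h_b(d^j_b)>\log n$.

Property (a) holds in probability by the law of large numbers in $L^1$. For (b), a given index qualifies with probability at most $1/n$, by Markov's inequality. The failure probability is thus at most $k|\mathcal H_0|^k/N!$.

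*Cutting the horizon.* By Step 2, choose a feasible $W$ with $\mathcal B_N(W)\ge V_N^\star-1$. It satisfies $\mathbb E|W|^2\le CN$. Averaging over offsets gives one for which
$$\sum_t\vartheta^{\operatorname{dist}(t,\,\text{cuts})}\,\mathbb E|W_t|^2\le CN/L.\tag{22}$$
Pass to a subsequence on which this offset is constant. By (22) and Cauchy–Schwarz, deleting the entries of $H$ and $K$ that connect different blocks changes (2) by at most $CN/\sqrt L$. Writing $\mathcal G_b$ for the disturbances before block $b$, we obtain
$$\mathcal B_N(W)\le\sum_b\mathcal B_L(W_b|\mathcal G_b)+g_L\mathbb E|W_\partial|^2+CN/\sqrt L.\tag{23}$$

*The recognition time.* Let $P_b(j)=\Pr(\iota=j\mid\mathcal G_b)$. Let $T$ be the first $b\le k$ with $P_b(\iota)\ge N^{-3}$, or $k+1$ if there is none. Set
$$\theta_b=\mathbf 1\{b\ge T\},\qquad D_b=d^\iota_b,\qquad\zeta_b=(\theta_b,\theta_bD_b).$$
Let $Z$ record $T$ and, if $T\le k$, the position of $\iota$ in the list $\{j:P_T(j)\ge N^{-3}\}$. Then $Z$ takes at most $kN^3+1$ values, and $\zeta_b$ is a function of $(Z,\mathcal G_b)$. The chain rule gives
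$$\sum_b\mathcal I(\zeta_b;W_b|\mathcal G_b)\le\sum_b\mathcal I(Z;W_b|\mathcal G_b)=O(\log N).\tag{24}$$

Choose a block $\mathsf b$ uniformly. Along a further subsequence, $(\theta_{\mathsf b},D_{\mathsf b},W_{\mathsf b})$ converges in law to some $(\theta,D,\bar W)$, and
$$\mathbb E|W_{\mathsf b}|^2\to\mathbb E|\bar W|^2+\mathfrak d,\qquad\mathbb E|W_\partial|^2/k\to\mathfrak d',$$
with $\mathfrak d,\mathfrak d'\ge0$. Since $\theta_b=0$ on an initial segment of blocks, (a) shows that $D$ has the block law and is independent of $\theta$. The limit is thus a strategy. We estimate its budget, its information, and its value.

*Budget.* The variables $\theta_b,D_b$ are functions of $(\iota,\mathcal G_b)$. By the chain rule and convexity of KL, $\mathcal C(W|\iota)$ is at least $k\,\mathcal C(W_{\mathsf b}|\theta_{\mathsf b},D_{\mathsf b})$ plus the conditional costs of the partial blocks. Apply (4) to each term. The functional $\mathcal C_a$ is weakly lower semicontinuous, and $|D_{\mathsf b}|^2$ is uniformly integrable by (a). Letting $N\to\infty$ and then $a\to\infty$ yields
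$$\mathcal C(\bar W|\theta,D)+\mathfrak d+\mathfrak d'\le r'L.\tag{25}$$

*Information.* Let $w\mapsto h_w\in\mathcal H$ be constant on the cells of a finite partition whose boundaries are null for $\bar W$. For $l<k$, the set
$$\Big\{j:\sum_{b\le l}h_{W_b}(d^j_b)>\log n\Big\}$$
is determined by $\mathcal G_{l+1}$ and has fewer than $N$ elements, by (b). The probability that it contains $\iota$ while $P_{l+1}(\iota)<N^{-3}$ is therefore at most $N^{-2}$.

Take a union bound over $l$ and apply it at $l=T-2$. Since the test functions are bounded,
$$\mathbb E\sum_{b<T}h_{W_b}(D_b)\le\log n+O(1).$$
Dividing by $k$ and passing to the limit gives $\mathbb E[(1-\theta)h_{\bar W}(D)]\le RL$. Taking the supremum over tests and partitions, the Donsker–Varadhan formula yields
$$\Pr(\theta=0)\,\mathcal I(D;\bar W|\theta=0)\le RL.\tag{26}$$

*Value.* Draw $\zeta_b'$ from the conditional law of $\zeta_b$ given $\mathcal G_b$, conditionally independently of $W_b$. A controller that knows $\mathcal G_b$ can simulate $\zeta_b'$. By concavity,
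$$\frac1k\sum_b\mathcal B_L(W_b|\mathcal G_b)\le\mathcal B_L(W_{\mathsf b}|\zeta'_{\mathsf b}).$$
By (24) and Pinsker's inequality, the total variation distance between the laws of $(\zeta'_{\mathsf b},W_{\mathsf b})$ and $(\zeta_{\mathsf b},W_{\mathsf b})$ vanishes. Both therefore converge to the law of $(\zeta,\bar W)$, where $\zeta=(\theta,\theta D)$.

Choose $\Phi$ with $\|Q_\Phi\|=g_L$. Policies $v=\Phi w+f(\zeta,w)$, with $f$ bounded, continuous, and causal, are dense in the causal $L^2$ policies of the limit law. For such a policy and any $g>g_L$, the function $J-g|w|^2$ is continuous and bounded above. The portmanteau theorem gives
$$\limsup\mathcal B_L(W_{\mathsf b}|\zeta'_{\mathsf b})\le\mathcal B_L(\bar W|\zeta)+g_L\mathfrak d\le\mathcal B_L^\circ(\bar W|\zeta)+g_L\mathfrak d+C,$$
where the last step uses (3), (22), and Fatou's lemma.

Combining this with (23), (25), (26), and (21), we conclude that
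$$\limsup V_N^\star/N\le F_L(r',R)+C/\sqrt L=F_L(r,R)+o_L(1).$$

**Step 5: lower bound.** Fix a feasible strategy $(\theta,D,\bar W)$ of length $L$, and put $\alpha=\Pr(\theta=0)$. Divide time into $k$ periods of length $L+\lceil\sqrt L\rceil$, which we make i.i.d. by Step 3. Let $d^j_b$ denote the first $L$ stages of period $b$.

Given $\iota$, draw the corresponding disturbances $W_b$ independently. For $b\le m=\lfloor\alpha k\rfloor$, use the law of $\bar W$ given $\theta=0$ and $D=d^\iota_b$. For later periods, use $\theta=1$ instead. Fill all other stages, called guards, with independent $\mathcal N(0,\frac\epsilon2I)$ noise. By the law of large numbers, $\mathcal C(W|\iota)\le(r+o_L(1))N$ with high probability.

In (2), set the guard coordinates to zero while retaining the filtration. This changes the value by at most $CNL^{-1/4}$. Up to exponentially small entries, each remaining term involves a single block. Rows of $K$ that lie in a guard are accounted for by the negative-time rows in $\mathcal B^\circ_L$. Hence
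$$\mathcal B_N(W)\ge\sum_b\mathcal B^\circ_L(W_b|\mathcal G_b)-o_L(1)N.\tag{27}$$

For $b>m$, disclose $\iota$. The law of large numbers bounds the sum of these terms below by $(k-m)\,\mathcal B^\circ_L(\bar W|D,\theta=1)-o_P(N)$.

For $b\le m$, we use soft covering [11]. It states that if a uniformly chosen word from a codebook of $n$ i.i.d. words of length $m$ is passed through a memoryless channel, and $\liminf m^{-1}\log n$ exceeds the input–output information, then the output law approaches the product law in expected total variation.

Here $\mathcal I_0=\mathcal I(D;\bar W|\theta=0)$ is finite when $\alpha>0$, since the budget and second moments are finite. If $\alpha\mathcal I_0=0$, the output is exactly a product. Otherwise the rate condition holds, because $\alpha\mathcal I_0\le RL$ and each period is strictly longer than $L$. Thus, uniformly in $b\le m$, the conditional law of $W_b$ given $\mathcal G_b$ approaches the law of $\bar W$ given $\theta=0$ in expected total variation.

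Finally, $\mathcal B_L^\circ$ is lower semicontinuous in total variation. Indeed, it is the expectation of a nonnegative quadratic form plus the sum of the prediction errors of $(KW)_t$ given $W_{<t}$. Truncating the form and projecting $(KW)_t$ onto a ball can only decrease these terms. Each term is therefore a supremum of functionals that are continuous in total variation.

The first $m$ terms of (27) consequently sum to at least $m\,\mathcal B^\circ_L(\bar W|\theta=0)-o_P(N)$. Optimizing over the strategy, and using Step 1 to absorb the change of radius, gives $V_N^\star/N\ge F_L(r,R)-o_L(1)$ with high probability. ∎

### D. Proof of Corollary 1

Keep $E$ and the data fixed, and introduce an auxiliary $\epsilon\in(0,\frac14]$. In this proof, constants do not depend on $\epsilon$. Mark the Wasserstein values by a superscript $0$. By passing to subsequences, assume that $N^{-1}\log n\to R<\infty$.

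If $W$ lies in the Wasserstein ball and $G\sim\mathcal N(0,\frac\epsilon2I)$ is independent of it, then $W+G$ lies in the Sinkhorn set. Replacing a policy $\pi$ by $w\mapsto\mathbb E\pi(w+G)$ and using the joint convexity of $J$ gives $V_N^{\star,0}\le V_N^\star$.

By (4) with $a=\epsilon^{-1/2}$, the Sinkhorn set lies in the Wasserstein ball with budget $(r+C\sqrt\epsilon)N$. Concavity in the budget then gives $V_N^{\rm lin}\le V_N^{{\rm lin},0}+C\sqrt\epsilon N$ with high probability. By Theorem 3,
$$(V_N^{{\rm lin},0}-V_N^{\star,0})/N\ge F(r,\infty)-F(r,R)-C\sqrt\epsilon-o_P(1).$$

It remains to bound the loss in (15) uniformly in $\epsilon$. If $\alpha\le\frac12$, it is at least $cL$. Otherwise, $\mathcal I(D;W|\theta=0)\le2RL$. The Gaussian vector $M^{1/2}D$ has covariance at least $\sigma_-I$, so Shannon's rate–distortion lower bound gives
$$\mathbb E\big[|M^{-1/2}W-M^{1/2}D|^2\,\big|\,\theta=0\big]\ge pL\sigma_-e^{-4R/p}.$$
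Applying (4) in these coordinates with $a=2$ yields $\epsilon\mathsf K\ge\frac{pL}2(\sigma_-e^{-4R/p}-\epsilon)$. Since $\lambda\ge g_1$, for all sufficiently small $\epsilon$ we obtain
$$F(r,\infty)-F(r,R)\ge c\,e^{-4R/p}.$$
Choosing $\epsilon$ so that $C\sqrt\epsilon$ is less than half of this bound completes the proof. ∎
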